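# NEAR-OPTIMAL INVESTIGATION OF MANY SYSTEMS WITHOUT THE MONOTONE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $n$ independent systems is either in control or out of control, its state is seen only through reported costs, and all $n$ are corrected together. Buckman and Miller showed that a myopic rule is optimal if the parameters satisfy a monotone condition. We bound the error of this rule without that condition. For all cost distributions and discount factors, the loss per period is at most an absolute constant times the largest excess cost of a single system. For regular models, in which the systems are comparable and the cost of investigation is not extreme, the loss is a fraction $O(n^{-2}e^{-\kappa n\rho})$ of the total excess cost, where $\rho$ is the largest failure probability. When $\rho=1/n$, no choice of control limit improves the order $n^{-2}$ in the worst case. For regular models with $\rho$ bounded away from zero and a bounded number of cost outcomes, we obtain a deterministic fully polynomial approximation scheme whose running time bound does not involve the discount factor.

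## 1. INTRODUCTION

A manager who receives cost reports from many processes must decide when to pay for an investigation of all of them. A high report may be due to a lasting fault or to chance, so one reason for waiting is that the next reports may be reassuring. Kaplan [15] gave a Bayesian formulation for one process. With $n$ processes the state of the decision problem is a vector of $n$ probabilities, and direct dynamic programming soon becomes impractical.

Buckman and Miller [5] treated this as a regenerative stopping problem in the sense of Brender [4] and Breiman [3]. Their Theorem 2 reduces it to one ordinary stopping problem. If that problem is monotone, it is solved by the myopic rule, which investigates when the expected excess cost passes a control limit. Their method has two limitations. The monotone condition excludes models in which a good report can reverse the case for investigating. Also, for large $n$ the control limit has to be found by simulation.

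The reduction was put in a general setting by Aven and Bergman [1]. Christensen and Irle [9] solve a related detection problem for $n$ independent processes when every posterior probability has monotone paths, and point out that their argument fails for other parameters. Ekström and Wang [11] obtain structural properties of multidimensional detection problems. General stopping problems of high dimension can be treated by nested simulation. The work bound of Chen and Goldberg [7] is exponential in a power of $1/\varepsilon$, where $\varepsilon$ is the accuracy. That of Beck, Jentzen, Kleinberg and Kruse [2] is polynomial, but its exponent grows without limit as the discount factor approaches one. Errors that shrink with the number of subsystems are known for restless bandits and weakly coupled decision processes; see Gast, Gaujal and Yan [13], Zhang and Frazier [17], and Hong et al. [14]. Those results concern subsystems coupled by a resource constraint, and do not cover the present model.

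Our main result, Theorem 1, bounds the error of the myopic rule for every choice of parameters and retains exact optimality in the monotone case. The bound is uniform in the distributions of the reports. It rests on two facts proved below: the mean square change of a posterior probability is at most twice its mean change, and a certain product of two martingales is a supermartingale.

In Section 5 we replace simulation by a deterministic calculation. For regular models with failure probabilities bounded away from zero and boundedly many cost outcomes, any prescribed accuracy is then reached in polynomial time. In the last section we give regular models in which every control limit loses a fraction of order $n^{-2}$. Thus the error term cannot be omitted.

## 2. THE GENERALIZED KAPLAN MODEL

There are $n$ independent systems, all in control at time $0$. If system $j$ begins a period in control, it remains so with probability $p_j$, where $0<p_j<1$. Once out of control it stays there until corrected.

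The cost reported by system $j$ has density $f_{j1}$ or $f_{j2}$, with respect to some measure, according as the system begins the period in or out of control. Given that state, the report is independent of the transition and of the past. The two means $m_1(j)<m_2(j)$ are finite. We put
$$c_j=m_2(j)-m_1(j),\qquad c=\max_j c_j,\qquad \bar c=\sum_j c_j .$$
An investigation costs $K>0$ and restores all systems at once. The objective is to minimize expected discounted cost, with discount factor $0<\alpha<1$.

Consider the process with no investigation. Let $E_t$ denote expectation given the reports of periods $0,\dots,t-1$, and let $x_t(j)$ be the corresponding probability that system $j$ is in control at time $t$. Stopping times always refer to the reports and may be infinite. Dropping $j$, we have $x_0=1$ and, after the report $y$,
$$x_{t+1}=\frac{p f_1(y)x_t}{f_1(y)x_t+f_2(y)(1-x_t)},\qquad E_tx_{t+1}=px_t. \tag{1}$$

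Let $Z_t$ be the sum of the $c_j$ over the systems that are out of control at time $t$. Define
$$X_t(j)=c_j(1-x_t(j)),\qquad S_t=\sum_jX_t(j)=E_tZ_t,\qquad \mu_t=ES_t=\sum_jc_j(1-p_j^t). \tag{2}$$
The processes $X(j)$ are independent Markov chains and are submartingales. The increments $\mu_t-\mu_{t-1}$ are positive and decreasing.

Part (a) of the next proposition is the familiar property of stochastic monotonicity (Daley [10]). Part (b) uses the fact that a cycle starts in the best state.

**Proposition 1.** (a) The transition operator of $x(j)$ maps bounded nondecreasing functions to nondecreasing functions. The same is therefore true of $X(j)$.

(b) For $s\le t$,
$$E\big(X_t(j)-X_s(j)\big)^2\le 2c\,E\big(X_t(j)-X_s(j)\big). \tag{3}$$

**Proof.** The new state in (1) is nondecreasing in $x_t$ and in the ratio $f_1(y)/f_2(y)$. This ratio is stochastically larger under $f_1$ than under $f_2$. Its law under $x_tf_1+(1-x_t)f_2$ therefore increases stochastically with $x_t$, which proves (a).

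Since $x_1\le x_0=1$, part (a) shows that $Ex_t^2$ is nonincreasing in $t$. Hence
$$E(x_t-x_s)^2=Ex_t^2+(1-2p^{t-s})Ex_s^2\le 2(1-p^{t-s})Ex_s^2\le 2E(x_s-x_t).$$
Multiplying by $c_j^2$ gives (3). Q.E.D.

## 3. REGENERATIVE STOPPING PROBLEMS

In a regenerative stopping problem one pays $C(x,1)$ to continue from state $x$, or pays $C(x,2)$ to stop and return at once to the initial state $x^o$. Costs are bounded, and $K=C(x^o,2)>0$. The cost of postponing a stop by one period is
$$g(x)=C(x,1)+\alpha E[C(x_1,2)\mid x_0=x]-C(x,2).$$
We assume that $g$ is smallest at $x^o$ and write $S_t=g(x_t)-g(x^o)$. In the Kaplan model $g(x^o)=\sum_jm_1(j)-(1-\alpha)K$, and $S_t$ is the process in (2).

For a stopping time $\tau\ge1$ put
$$T(\tau)=E\sum_{t<\tau}\alpha^t,\qquad R(\tau)=\frac{K+E\sum_{t<\tau}\alpha^tS_t}{T(\tau)},\qquad \theta^*=\inf_\tau R(\tau). \tag{4}$$
By telescoping, the expected discounted cost of a cycle ending at $\tau$ is $K+E\sum_{t<\tau}\alpha^tg(x_t)$. The policy that repeats $\tau$ therefore has cost per period $g(x^o)+R(\tau)$. Here cost per period means $1-\alpha$ times expected discounted cost.

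The $\lambda$-stopping problem of [5] consists of one cycle, with $\lambda$ subtracted from each cost of continuing. With $\theta=\lambda-g(x^o)$ its value is
$$V(\lambda)=K+\inf_\tau E\sum_{t<\tau}\alpha^t(S_t-\theta).$$
This vanishes exactly when $\theta=\theta^*$, because $1\le T(\tau)\le1/(1-\alpha)$ for $\tau\ge1$.

Theorem 2 of [5] states that the zero $\lambda^*$ of $V$ is the optimal cost per period, and that an optimal rule for the $\lambda^*$-stopping problem is optimal for the regenerative problem. The countability assumption made there is not needed. After $\lambda^*$ is subtracted, every cycle of every policy has nonnegative conditional expected cost, with equality for an optimal stopping rule, and one sums over cycles. Thus the loss per period from using $\tau$ is $R(\tau)-\theta^*$.

**Monotone Condition at $\theta$.** If $S_t\ge\theta$, then $S_{t+1}\ge\theta$ with probability one.

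For $\theta\ge0$, the myopic rule with control limit $\theta$ is $\tau_\theta=\inf\{t:S_t>\theta\}$. Under the monotone condition it solves the corresponding stopping problem (Chow, Robbins and Siegmund [8]). Without assuming the condition, define
$$U(\theta)=E\sum_{t<\tau_\theta}\alpha^t(\theta-S_t),\qquad L(\theta)=\sum_{t\ge0}\alpha^tE(\theta-S_t)^+ .$$
Then
$$L(\theta)-U(\theta)=\sum_t\alpha^te_t(\theta),\qquad\text{where}\quad e_t(\theta)=E[(\theta-S_t)^+;\ \tau_\theta<t]. \tag{5}$$

Both functions vanish at $0$ and increase at least at unit rate. The function $L$ is continuous and convex, and $U$ is right continuous. Let $\theta_-$ be the solution of $L(\theta)=K$, and let $\theta_+$ be the least $\theta$ with $U(\theta)\ge K$. The number $\theta_+$ is the control limit sought by the method of [5] if each stopping problem is solved myopically, whether or not it is monotone.

Comparisons of the following kind are elementary, and we claim no novelty for them. For related work see [1] and the later article of Buckman and Miller [6] on this model, whose text we have not had access to.

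**Proposition 2.** For every $\theta\ge\theta_+$ we have $\theta_-\le\theta^*\le R(\tau_\theta)\le\theta$. Also
$$\theta_+-\theta_-\le\frac{\sum_t\alpha^te_t(\theta_-)}{T(\tau_{\theta_-})}. \tag{6}$$
If the monotone condition holds at $\theta^*$, then $\theta_-=\theta^*=\theta_+$.

**Proof.** For any $\tau\ge1$, $E\sum_{t<\tau}\alpha^t(\theta_--S_t)\le L(\theta_-)=K$, so $R(\tau)\ge\theta_-$. If $\theta\ge\theta_+$, then $R(\tau_\theta)=\theta+(K-U(\theta))/T(\tau_\theta)\le\theta$.

For $\theta'\ge\theta$ we have $U(\theta')\ge U(\theta)+(\theta'-\theta)T(\tau_\theta)$. Together with (5) this gives (6).

Under the monotone condition $e_t(\theta^*)=0$ for all $t$. Since $U(\theta^*)\le K\le L(\theta^*)$, both sides equal $K$. Q.E.D.

## 4. THE ERROR OF THE MYOPIC RULE

We return to the model of Section 2. Let
$$h=\min\{t:\mu_t\ge\theta_-\},\qquad d=(\mu_{2h}-\mu_{2h-1})/c,\qquad N=hd .$$
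If there is no such $t$, put $d=N=0$. One may think of $h$ as the length of a cycle. The number $d$ is the expected number of failures per period at time $2h$, weighted by cost.

**Theorem 1.** There is an absolute constant $A$ such that, in every generalized Kaplan model,
$$0\le R(\tau_{\theta_+})-\theta^*\le\theta_+-\theta_-\le A\,c\,\frac{e^{-d/80}}{1+N}. \tag{7}$$
If the monotone condition holds at $\theta^*$, then $\theta_+-\theta_-=0$.

Three propositions are needed. Until the end of the proof we choose the unit of cost so that $c=1$, and $A$ denotes an absolute constant that may change from line to line. We often use $e^z\le1+z+z^2$ for $|z|\le1$. It implies that a sum $Y$ of independent variables with values in $[0,1]$ satisfies
$$Ee^{a(Y-EY)}\le e^{a^2\operatorname{Var}Y},\qquad |a|\le1. \tag{8}$$

The first proposition controls a rise above the control limit followed by a fall below it.

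**Proposition 3.** For $s\le r\le t$, $a\ge0$ and $b>0$,
$$E_s[(\theta-S_t)^+;\ s\le\tau_\theta\le r]\le b^{-1}\,E_se^{a(S_r-\theta)}\;E_se^{-b(S_t-\theta)}. \tag{9}$$

**Proof.** For $s\le u\le r$ consider the martingales $E_ue^{aX_r(j)}$ and $E_ue^{-bX_t(j)}$. By Proposition 1(a), the first is a nondecreasing function of $X_u(j)$ and the second is a nonincreasing function of it. Two such functions of one random variable have nonpositive covariance. Applying this to each transition shows that their product is a supermartingale.

Put $\Phi_u=E_ue^{a(S_r-\theta)}$ and $\Psi_u=E_ue^{-b(S_t-\theta)}$. By independence of the systems, $\Phi_u\Psi_u$ is a nonnegative supermartingale. On $\{\tau_\theta=u\}$, Jensen's inequality gives $\Phi_u\ge e^{a(S_u-\theta)}\ge1$. On that event, therefore,
$$E_u(\theta-S_t)^+\le\Psi_u/b\le\Phi_u\Psi_u/b.$$
Optional sampling now gives (9). Q.E.D.

The standard deviation of $S_t$ may be of order $\sqrt n$. Nevertheless $S_t$ stays within a bounded mean distance of its running maximum $M_t=\max_{s\le t}S_s$.

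**Proposition 4.** (a) For all $t$, $E(M_t-S_t)\le A$.

(b) If $\mu_t-\mu_{t-1}\ge d>0$ for $1\le t\le t_1$, then for all $\theta\ge0$,
$$\sum_{t\le t_1}e_t(\theta)\le\frac{A}{e^{d/16}-1}.$$

**Proof.** Let
$$v_s=1+\sqrt{\operatorname{Var}S_s},\qquad \psi_s(\theta)=\frac1{v_s}\exp\Big(-\frac{|\mu_s-\theta|}{16v_s}\Big).$$
We first show that if $s\le r\le t$ and $\mu_r-\mu_s\le1$, then
$$E[(\theta-S_t)^+;\ s\le\tau_\theta\le r]\le A\,\psi_s(\theta)\,e^{-(\mu_t-\mu_s)/16}. \tag{10}$$

Put $\Delta_j=X_t(j)-X_s(j)$. Given the reports before time $s$, let $\Delta_j'$ be distributed as $X_r(j)-X_s(j)$ and independent of $\Delta_j$. Apply (9) with $b=1/8$, taking $a=0$ when $S_s\ge\theta$ and $a=1/4$ otherwise. In either case the right side is
$$8e^{-|S_s-\theta|/8}\prod_jE_se^{a\Delta_j'-\Delta_j/8}.$$
Choose $\eta=\pm1/(16v_s)$ so that $\eta(\mu_s-\theta)\le0$. Since $|\eta|\le1/16$,
$$e^{-|S_s-\theta|/8}\le e^{-|\mu_s-\theta|/(16v_s)}\,e^{-|S_s-\theta|/16}\,e^{\eta(S_s-\mu_s)}.$$
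For fixed $a\in\{0,1/4\}$ define
$$\xi_j=a\Delta_j'-\Delta_j/8+\eta\big(X_s(j)-EX_s(j)\big),\qquad w_j=E_se^{\xi_j}.$$
It suffices to prove, for both values of $a$, that
$$E\Big[e^{-|S_s-\theta|/16}\prod_jw_j\Big]\le\frac A{v_s}\,e^{-(\mu_t-\mu_s)/16}. \tag{11}$$

Each $w_j$ is a function of $X_s(j)$, and $|\xi_j|\le1/2$. By (3),
$$E\xi_j^2\le\tfrac1{32}E\Delta_j^2+4a^2E\Delta_j'^2+4\eta^2\operatorname{Var}X_s(j)\le\tfrac1{16}E\Delta_j+\tfrac12E\Delta_j'+4\eta^2\operatorname{Var}X_s(j).$$
Using $Ew_j\le\exp(E\xi_j+E\xi_j^2)$, we obtain
$$\prod_jEw_j\le\exp\Big(\tfrac34(\mu_r-\mu_s)-\tfrac1{16}(\mu_t-\mu_s)+\tfrac1{64}\Big)\le e^{1-(\mu_t-\mu_s)/16}. \tag{12}$$

Now change the probability measure by the density $\prod_j(w_j/Ew_j)$. The variables $X_s(j)$ remain independent. Each factor of the density is at least $1/e$, so each variance is at least $1/e$ times its former value.

We use the Berry–Esseen theorem in the following form [12, Section XVI.5]. If independent variables each lie within $1$ of their means and have total variance $\sigma^2>0$, then the distribution function of their sum is within $6/\sigma$ of the corresponding normal one. Under the new measure, $S_s$ therefore lies in any interval of length one with probability at most $A/v_s$. The new expectation of $e^{-|S_s-\theta|/16}$ is then at most $A/v_s$. With (12) this proves (11), and hence (10).

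Divide time into blocks according to the integer part of $\mu_t$, and let $I$ be the finite set of first elements of the nonempty blocks. Applying (10) to the part of each block that precedes $t$ gives
$$e_t(\theta)\le A\sum_{s\in I,\ s<t}\psi_s(\theta)\,e^{-(\mu_t-\mu_s)/16}. \tag{13}$$

Integrate (13) over $\theta\ge0$. The left side gives $\frac12E(M_t-S_t)^2$, and each $\psi_s$ has integral at most $32$. The numbers $\mu_s$, $s\in I$, have distinct integer parts, so the remaining sum is bounded by a geometric series. This proves (a).

For (b), summing (13) over $t\le t_1$ gives the bound $A\sum_{s\in I}\psi_s(\theta)/(e^{d/16}-1)$. It remains to show that $\sum_{s\in I}\psi_s(\theta)\le A$.

Put $z_s=|\mu_s-\theta|$. Let $s_0$ minimize $z_s$ over $I$, and write $v=v_{s_0}$. By (3) and independence,
$$|v_s-v|\le\sqrt{\operatorname{Var}(S_s-S_{s_0})}\le\sqrt{2|\mu_s-\mu_{s_0}|}\le2\sqrt{z_s},\qquad s\in I.$$
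If $4\sqrt{z_s}\le v$, then $v/2\le v_s\le3v/2$. Otherwise $1\le v_s\le6\sqrt{z_s}$. Thus
$$\psi_s(\theta)\le\frac2v\,e^{-z_s/(24v)}+e^{-\sqrt{z_s}/96}.$$
At most four indices $s\in I$ have $z_s$ in any given interval of length one. Since $v\ge1$, both terms have sums bounded by an absolute constant. Q.E.D.

The last preliminary deals with periods well before and well after the mean reaches the control limit.

**Proposition 5.** (a) If $\mu_{2t}\le\theta$ and $y=\theta-\mu_t$, then $P(\tau_\theta\le t)\le e^{-y/4}$ and $e_t(\theta)\le8e^{-y/10}$.

(b) If $k\ge1$, $\mu_k\ge\theta$ and $y=\mu_{2k}-\theta$, then
$$\sum_{t\ge2k}E(\theta-S_t)^+\le\frac{8k}{e^{y/8}-1}.$$

**Proof.** We have $\mu_{2t}-\mu_t=\sum_jc_jp_j^t(1-p_j^t)$. Since $S_t=E_tZ_t$ and $c_j\le1$, it follows that
$$\operatorname{Var}S_t\le\operatorname{Var}Z_t\le\mu_{2t}-\mu_t,\qquad \operatorname{Var}Z_{2t}\le2(\mu_{2t}-\mu_t).$$

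In (a), therefore, $\operatorname{Var}S_t\le y$. Doob's maximal inequality and (8) give $P(\tau_\theta\le t)\le Ee^{(S_t-\theta)/2}\le e^{-y/4}$. Proposition 3 with $s=0$, $r=t$, $a=1/2$ and $b=1/8$ gives
$$e_t(\theta)\le8e^{-y/4}e^{y/8+y/64}\le8e^{-y/10}.$$

In (b), $\operatorname{Var}Z_{2k}\le2y$, so (8) gives $Ee^{(\theta-Z_{2k})/4}\le e^{-y/8}$. Hence $P(Z_{2k}<\theta)\le e^{-y/8}$ and $E(\theta-Z_{2k})^+\le4e^{-y/8}$.

Generate the failures by giving system $j$ an independent shock in each period with probability $1-p_j$, the first shock putting it out of control. Disjoint stretches of $2k$ periods then show that, for $t\ge2ki$ and $i\ge1$, $Z_t$ is at least the maximum of $i$ independent copies of $Z_{2k}$. By Jensen's inequality,
$$E(\theta-S_t)^+\le E(\theta-Z_t)^+\le4e^{-iy/8}.$$
Summing over $t$ proves (b). Q.E.D.

**Proof of Theorem 1.** By Proposition 2, only the last inequality in (7) remains. Write $\theta=\theta_-$.

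We first prove that $\theta_+-\theta\le A$ in all cases. Let
$$k=\min\{t:\mu_t\ge\theta+1\},\qquad u=\lfloor(k-1)/2\rfloor,\qquad \Gamma=\sum_{t\le u}\alpha^t,$$
where $k$ and $u$ may be infinite. For $a>0$ put $\theta'=\theta+2+a$. The coefficient of $\alpha^t$ in $U(\theta')$ is nonnegative and satisfies
$$E[\theta'-S_t;\ M_t\le\theta']\ge E(\theta'-M_t)^+\ge E(\theta-S_t)^++aP(S_t\le\theta+2)-E(M_t-S_t). \tag{14}$$
For $t\le u$, Proposition 5(a) at the level $\theta+2$ gives $P(S_t\le\theta+2)\ge1-e^{-1/4}>1/5$.

Use (14) and Proposition 4(a) for $t<2k$, and Proposition 5(b) with $y\ge1$ for $t\ge2k$. The result is
$$U(\theta')-L(\theta)\ge\frac a5\Gamma-A\sum_{t<2k}\alpha^t-Ak\alpha^{2k},$$
where the last term is absent if $k=\infty$. Since $k\le2(u+1)$, the sum is at most $4\Gamma$, and $k\alpha^{2k}\le2\Gamma$. For a sufficiently large absolute constant $a$ we get $U(\theta')\ge L(\theta)=K$, so $\theta_+\le\theta+2+a$. This proves (7) when $N<1$, because $d\le N$.

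Now suppose $N\ge1$, and redefine $u=\lfloor(h-1)/2\rfloor$ and $\Gamma=\sum_{t\le u}\alpha^t$. The increments of $\mu_t$ up to time $2h$ are at least $d$, so $\mu_{2h}-\theta\ge hd$. Propositions 4(b) and 5(b) give
$$\sum_te_t(\theta)\le\frac A{e^{d/16}-1}+\frac{8h}{e^{hd/8}-1}\le\frac{Ae^{-d/32}}d. \tag{15}$$
Here we used $e^{hz}-1\ge h(e^z-1)$ and $e^z-1\ge ze^{z/2}$ for $z\ge0$.

If $u\ge1$, then $u\ge h/4$. For $t\le u$ we then have $\mu_{2t}<\theta$ and $\theta-\mu_t\ge\mu_{2u}-\mu_u\ge N/4$. Proposition 5(a) gives
$$P(\tau_\theta\le t)\le e^{-1/16},\qquad e_t(\theta)\le8e^{-N/40},\qquad t\le u.$$
If $u=0$ these inequalities are trivial. In particular $T(\tau_\theta)\ge(1-e^{-1/16})\Gamma$.

For $t>u$ we have $\alpha^t\le\Gamma/(u+1)\le2\Gamma/h$. Substituting these bounds and (15) in (6) gives
$$\theta_+-\theta_-\le A\Big(e^{-N/40}+\frac{e^{-d/32}}N\Big).$$
Since $N\ge\max(1,d)$, this implies (7). Q.E.D.

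**Comment.** We have made no attempt to keep $A$ small. For a particular model of moderate size, the right side of (6) is the more useful numerical bound.

To express (7) in terms of $n$, put
$$\rho=\max_j(1-p_j),\qquad K_\infty=L(\bar c)=\sum_j\frac{c_j}{1-\alpha p_j}.$$
If $K\ge K_\infty$, then $\theta_-\ge\bar c$, and Proposition 2 shows that it is optimal never to investigate. For $B\ge2$, call a model *$B$-regular* if
$$\rho\le\frac12,\qquad \min_j(1-p_j)\ge\frac\rho B,\qquad \bar c\ge\frac{nc}B,\qquad \frac1B\le\frac K{K_\infty}\le1-\frac1B .$$
These conditions involve the report distributions only through their means.

**Corollary.** There are positive constants $A_B$ and $\kappa_B$, depending only on $B$, such that every $B$-regular model satisfies
$$R(\tau_{\theta_+})-\theta^*\le\theta_+-\theta_-\le A_B\,\bar c\,n^{-2}e^{-\kappa_Bn\rho}. \tag{16}$$
Moreover $\theta^*\le(1-\delta)\bar c$, where $\delta=1/(4B^4)$.

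**Proof.** Let $\theta=(1-\delta)\bar c$, and let $\tau$ be the deterministic time at which $\mu_t$ first reaches $\theta$. Then
$$E\sum_{t<\tau}\alpha^t(\theta-S_t)=K_\infty-\sum_t\alpha^t\min(\bar c-\mu_t,\ \delta\bar c).$$
A minimum is at most the geometric mean, which here is at most $\sqrt\delta\,\bar c\,(1-\rho/(2B))^t$. The last sum is therefore at most
$$\frac{2B\sqrt\delta\,\bar c}{1-\alpha+\alpha\rho}\le\frac{K_\infty}B.$$
So the expectation is at least $K$, and $\theta^*\le R(\tau)\le\theta$.

Convexity of $L$ gives $\theta_-\ge\bar cK/K_\infty\ge\bar c/B$. Since $\bar c(1-e^{-\rho t/B})\le\mu_t\le\bar c\rho t$, we obtain
$$\frac1{B\rho}\le h\le1+\frac{B\log(1/\delta)}\rho .$$
Finally, $1-\rho\ge e^{-2\rho}$ gives
$$d=\frac1c\sum_jc_j(1-p_j)p_j^{2h-1}\ge\frac{n\rho}{B^2}e^{-4\rho h}.$$
Thus $d/(n\rho)$ and $N/n$ are bounded below in terms of $B$ alone. Since $c\le B\bar c/n$, (16) follows from (7). Q.E.D.

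The optimal cost per period is at least $\sum_jm_1(j)$. When this sum is at least a fixed multiple of $\bar c$, (16) also bounds the percentage error.

## 5. A COMPUTATIONAL PROCEDURE

The function $U$ depends on whole paths of an $n$-dimensional process, which is why it is simulated in [5]. The function $L$ depends only on the distribution of each $S_t$, a sum of independent variables. We suppose in this section that each report takes at most $q$ values, and we count arithmetic operations and comparisons.

**Proposition 6.** Let $H=1/(1-\alpha\max_jp_j)$ and $0<\varepsilon<1$. Then $\theta_-$ can be computed deterministically to within $\varepsilon\bar c$ in a number of operations polynomial in $n$, $q$, $H$ and $1/\varepsilon$.

**Proof.** If $K\ge K_\infty$, then $\theta_-=\bar c+(1-\alpha)(K-K_\infty)$. Otherwise $\theta_-\in[0,\bar c]$. Since $L$ has slope at least one, bisection reduces the task to evaluating $L$ on this interval with error $O(\varepsilon\bar c)$.

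The terms of $L$ with $t\ge t_1=\lceil H\log(H/\varepsilon)\rceil$ sum to at most $\bar cHe^{-t_1/H}\le\varepsilon\bar c$. For the other terms, round each $x_t(j)$ after every transition to a grid of mesh $\gamma$ in $[0,1]$.

To bound the effect of rounding we use the representation by linear functions of Smallwood and Sondik [16]. A convex function $\varphi$ on $[0,1]$ with Lipschitz constant one is a supremum of functions $a_1x+a_2(1-x)$ with $a_1,a_2\in[\varphi(0)-2,\varphi(0)+1]$. If $Q$ is the transition operator of (1), then $Q\varphi$ is the supremum, over a choice of such a pair for each report $y$, of
$$x\sum_yf_1(y)\big(pa_1(y)+(1-p)a_2(y)\big)+(1-x)\sum_yf_2(y)a_2(y).$$
The new coefficients lie in the same interval. By induction every $Q^i\varphi$ has Lipschitz constant at most three. Replacing exact transitions by rounded ones, one at a time, therefore changes $E\varphi(x_t)$ by at most $3t\gamma$.

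With the other systems held fixed, $(\theta-S_t)^+$ is convex in $x_t(j)$ with Lipschitz constant $c_j$. Replacing the systems one at a time changes its expectation by at most $3t\gamma\bar c$. Rounding each $X_t(j)$ to a multiple of $\gamma\bar c/n$ adds an error of at most $\gamma\bar c$.

The law of the rounded sum is found by $n$ convolutions on $O(n/\gamma)$ points. Taking $1/\gamma=\lceil t_1^2/\varepsilon\rceil$ makes the total error $O(\varepsilon\bar c)$. Dividing $\varepsilon$ by a constant completes the proof. Q.E.D.

Under the monotone condition at $\theta^*$, Propositions 2 and 6 already give a rule of any desired accuracy without simulation. One takes an upper estimate of $\theta_-$ as the control limit.

Without the condition we distinguish two cases. If $n$ is large compared with $\log(1/\varepsilon)$, the myopic rule is accurate enough. If not, so few report histories matter that all of them can be listed. Fix $B$, $q$ and $\rho_0>0$, and consider $B$-regular models with $\rho\ge\rho_0$. Put $\beta=\delta\rho_0/B^2$, with $\delta$ as in the Corollary.

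**The Investigation Algorithm**

**Step 0.** If $A_Be^{-\kappa_Bn\rho_0}\le\varepsilon/3$, go to Step 1. Otherwise go to Step 2.

**Step 1.** Compute $\tilde\theta$ within $\varepsilon\bar c/3$ of $\theta_-$. Return the myopic rule with control limit $\tilde\theta+2\varepsilon\bar c/3$.

**Step 2.** Let $t_1$ be the least positive integer with $2^ne^{-\beta nt_1}/(1-e^{-\beta})\le\varepsilon/2$. For a trial value $\theta$, minimize $K+E\sum_{t<\tau}\alpha^t(S_t-\theta)$ over $1\le\tau\le t_1$ by backward induction on the tree of reports. By bisection on $[0,2\bar c]$, locate the zero of this minimum within $\varepsilon\bar c/2$. Return the minimizing rule at the upper end of the last interval.

**Theorem 2.** Fix $B$, $q$ and $\rho_0>0$, and let $0<\varepsilon<1$. For every $B$-regular model with $\rho\ge\rho_0$ and at most $q$ values per report, the algorithm returns a rule $\tau$ with $R(\tau)\le\theta^*+\varepsilon\bar c$. The number of operations is bounded by a polynomial in $n$ and $1/\varepsilon$. Its degree and coefficients depend on $B$, $q$ and $\rho_0$, but not on $\alpha$.

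**Proof.** In Step 1, (16) shows that the control limit lies between $\theta_+$ and $\theta_-+\varepsilon\bar c$. Proposition 2 gives the accuracy. Proposition 6 gives the operation count, since $H\le B/\rho_0$.

Consider Step 2. If $Z_t<\theta^*\le(1-\delta)\bar c$, then more than $\delta n/B$ systems are in control at time $t$. A union bound over sets of systems gives $P(Z_t<\theta^*)\le2^ne^{-\beta nt}$.

Let $\tau^*$ be an optimal rule, which exists by discounted dynamic programming, and put $\tau=\min(\tau^*,t_1)$. We have $K+E\sum_{t<\tau^*}\alpha^t(S_t-\theta^*)=0$ and $T(\tau)\ge1$. Therefore
$$R(\tau)-\theta^*\le\sum_{t\ge t_1}E(\theta^*-S_t)^+\le\bar c\sum_{t\ge t_1}P(Z_t<\theta^*)\le\varepsilon\bar c/2 .$$
The minimum in Step 2 is nonpositive exactly when some rule bounded by $t_1$ has $R\le\theta$, and then the minimizer is such a rule. This proves the accuracy.

Step 2 is used only when $n=O(\log(2/\varepsilon))$. In that case $nt_1=O(n+\log(2/\varepsilon))=O(\log(2/\varepsilon))$. The tree has at most $q^{nt_1}$ leaves, which is polynomial in $1/\varepsilon$. Q.E.D.

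**Example**

The largest problem in [5] has $n=20$, $c_j=.6j$, $p_j=.9$, $\alpha=.98$ and $K=160$. Here $\bar c=126$ and $K_\infty=126/.118\approx1068$, so the model is $7$-regular. In our notation, the monotone condition is verified in [5] for $\theta\le75.6$.

If $K$ is raised to $800$, then $\theta^*\ge\bar cK/K_\infty=94.4$, which is outside that range. The model is still $7$-regular. It remains so if the report distributions are replaced by any others with the same means.

## 6. A LOWER BOUND FOR CONTROL LIMIT RULES

One might hope to reduce the error in (16) by a better choice of control limit. The obstacle is that the same value of $S_t$ can arise from faults that are nearly certain or from suspicions that the next report will settle. These two situations may call for different decisions.

**Theorem 3.** There is a constant $\kappa>0$ such that for every sufficiently large even $n$ there is a $5$-regular model, with identical systems, two cost outcomes and $\rho=1/n$, in which
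$$R(\tau_\theta)-\theta^*\ge\kappa\,\bar c\,n^{-2}\qquad\text{for every }\theta\ge0 .$$

**Proof.** Let $p_j=p=\alpha=1-1/n$. A report is either clear or an alarm. A system out of control always gives an alarm, and a system in control gives a false alarm with probability $1/(n-1)$. Choose the two reported costs so that $c_j=1$. Put $m=n/2$ and
$$K=\sup_\tau E\sum_{t<\tau}\alpha^t(m-S_t),$$
so that $\theta^*=m$.

By convexity, $K\le L(m)\le K_\infty/2$. A deterministic stopping time gives $K\ge n\sum_tp^t(p^t-\frac12)^+\sim n^2/8$, while $K_\infty\sim n^2/2$. The model is therefore $5$-regular for large $n$.

Define $J(\tau)=K+E\sum_{t<\tau}\alpha^t(S_t-m)$. Then $J\ge0$, and $R(\tau)-\theta^*\ge J(\tau)/n$. It suffices to bound $J(\tau_\theta)$ below by a positive constant. For $\theta\le m$ we have $J(\tau_\theta)\ge J(\tau_m)$, so we may assume $\theta\ge m$. We shall find a change in $\tau_\theta$ that lowers $J$ by a constant independent of $n$ and $\theta$.

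At a time $t\ge1$, let the *run* of a system be its number of consecutive alarms ending with period $t-1$. The report of period $0$ carries no information and is counted as clear. By (1), run $0$ gives $x=p$ and run $1$ gives $x=p/2$. Each further alarm multiplies $x$ by at most $2/n$. Hence $x\le1/n$ for runs of at least two, and $x\le4/n^3$ for runs of at least four.

If $N_1$ systems have run one and $N_2$ have run at least two, it follows that
$$|S_t-N_2-N_1/2|\le1. \tag{17}$$
In particular $S_{t+1}\le1+Z_t+W_t$, where $W_t$ is the number of false alarms in period $t$.

Fix an integer $i$ and let $z=m+i$. We first show that, with probability bounded away from zero as $n\to\infty$, the process reaches the following situation by time $13n$.

> (*) Exactly $z$ systems are out of control, and each has run at least four. All the others have run zero. So far $S_t$ has never exceeded $\max(m,z+1)$.

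Let $w>|i|$ be a large fixed integer, and let $\sigma$ be the first time that $Z_t\ge m-w$. Given the past, including the true states, both $W_t$ and $Z_{t+1}-Z_t$ are binomial with mean at most two. Each therefore exceeds $y$ with probability at most $e^{4-y}$.

While $Z_t\le m$, it increases in each period with probability at least $1-e^{-1/2}>1/3$. Its expected stay at each such level is thus at most three periods. Hence $E\sigma\le3n/2$ and $P(\sigma>12n)\le1/8$. Also, summing over the levels $m-y$, the probability that $1+Z_t+W_t>m$ or $Z_{t+1}>z$ for some $t<\sigma$ is at most
$$3\sum_{y>w}\big(e^{5-y}+e^{4-i-y}\big).$$
This is below $1/4$ for large $w$. So with probability at least $1/2$ we have $\sigma\le12n$, $M_\sigma\le m$ and $m-w\le Z_\sigma\le z$.

Now require exactly $z-Z_\sigma$ failures in period $\sigma$, no failures in the next four periods, and no false alarms in any of these five periods. These requirements prescribe bounded values for finitely many binomial variables, each with between $n/3$ and $n$ trials and success probability $1/n$ or $1/(n-1)$. Their conditional probability is bounded away from zero, and they produce (*) at time $\sigma+5$.

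*Case 1: $\theta\ge m+4$.* Take $i=3$. Let $\nu$ be the first time $t\le13n$ with $t<\tau_\theta$ at which exactly $z$ systems have run at least four and the others have run zero. This is a stopping time. By (*) it is finite with probability bounded away from zero.

At time $\nu$, (17) gives $S_\nu-m\ge2$. For $t>\nu$,
$$E_\nu(m-S_t)^+\le E_\nu(m-Z_t)^+\le E_\nu(z-Z_\nu)^+\le4/n^2 .$$
Stopping at $\nu$ therefore lowers $J$ by at least $(2-4/n)\,\alpha^{13n}P(\nu<\infty)$, which is bounded away from zero.

*Case 2: $m\le\theta<m+4$.* Fix an even $k\ge12$ so large that a binomial variable $Y$ with parameters $k$ and $1/2$ has $E(Y-k/2)^+>22$. Take $i=5-k/2$, so that $z+1\le m$.

With probability bounded away from zero, the occurrence of (*) constructed above is followed by exactly $k$ false alarms in one period. By (17), $S_t$ then lies in $[m+4,m+6]$, and $\tau=\tau_\theta$ stops. Thus the event $G$ that $\tau\le13n+1$, with $N_2=z$ and $N_1=k$ at time $\tau$, has probability bounded away from zero. This event is determined by the reports available at time $\tau$.

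On $G$ we have $S_\tau\le m+6$ and $E_\tau S_{\tau+1}\le S_\tau+1\le m+7$. Each of the $k$ systems with run one moves independently either to $x=p$ or to a value at most $1/n$. The probability of the first move tends to $1/2$. Hence the sum $Y_n$ of their next states converges in distribution to $Y$. Averaging out the other systems by Jensen's inequality gives, for large $n$,
$$E_\tau(m-S_{\tau+1})^+\ge E(Y_n-EY_n)^+-7\ge14 .$$

Change the rule on $G$ as follows. Continue at $\tau$, continue once more if $S_{\tau+1}<m$, and then stop. This lowers $J$ by at least $(14\alpha-6)\,\alpha^{13n+1}P(G)$, which is again bounded away from zero. Q.E.D.

For these models, (16) and Theorem 3 show that both the myopic rule $\tau_{\theta_+}$ and the best control limit rule lose an amount of exact order $\bar c\,n^{-2}$ per period.
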